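\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{What Rich Component Analysis Can Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rich Component Analysis (RCA), introduced by Ge and Zou, aims to fit a model to one latent component of multi-view data, without seeing a sample of that component and without modeling the others. We determine exactly which losses can be evaluated in this way at a polynomial rate. With two views and arbitrary bounded components, the expectation of a continuous function of the hidden component can be estimated at the clean-sample rate $n^{-1/2}$ if the function is real analytic. If it is not, no estimator can guarantee any polynomial rate. The same dichotomy holds for any number of views and any pattern of sharing, with one more condition: the function must solve explicit second-order differential equations determined by the mixing matrices. One synthetic distribution attains the rate for all such functions at once, with no assumption on higher cumulants or characteristic functions. For two views we also give a polynomial-time algorithm that evaluates the loss and gradient of analytic neural networks of bounded depth and weight norm. Given the mixing matrix, it uses $\mathrm{poly}(1/\epsilon)$ samples, regardless of dimension and width.
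\end{abstract}

\section{Introduction}

Measurements of a signal often carry the imprint of some other process, and that process often leaves a trace in a second set of measurements too. For example, a laboratory effect that distorts the markers of a disease also distorts the control markers. The analyst may have a good model for the disease and none for the laboratory. She would like to use the controls to fit her model as though the distortion had never occurred.

Ge and Zou \cite{GZ} formalized this task as Rich Component Analysis. In its basic form we observe $U=S_1+S_2$ and $V=AS_2+S_3$, where the $S_j$ are independent random vectors and $A$ is an unknown matrix. Fitting a model to $S_1$ requires expectations $\E f(S_1)$, where $f$ is a loss or a coordinate of its gradient. Ge and Zou extract the cumulants of $S_1$ and replace $f$ by a polynomial. For components of radius $R$, their sample bound at degree $t$ grows like $(tR)^{2t}$. A fixed degree leaves a bias, which is visible in their logistic regression experiments. Reducing the bias to $\epsilon$ takes degree of order $\log(1/\epsilon)$, and the bound becomes $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$. This leaves open the question behind the framework: when are mixed views as good as clean samples?

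In this paper we answer that question, at the level of rates, for bounded components. With two views, every real analytic $f$ can be handled with error $O_P(n^{-1/2})$, whatever the components are. For every other continuous $f$, no polynomial rate can be guaranteed. Our main result, Theorem~\ref{thm:main}, gives the corresponding characterization for the general RCA model. There $f$ must also satisfy $\tr(\Sigma\nabla^2f)=0$ for every change $\Sigma$ in the covariance of $S_1$ that the other components can compensate. In one three-view model, for instance, the learnable functions are exactly the harmonic ones.

We also address computation in the two-view model. A linear program estimates moments of order $t$ with error $(CR)^{t+2}/\sqrt n$, which removes a factorial from the error of cumulant extraction. This turns the gradient meta-algorithm of \cite{GZ} into a polynomial-time procedure for analytic neural networks.

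\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rca} states the characterization, first for two views and then in general, and compares it with earlier work. Section~\ref{sec:apply} gives the consequences for learning and the efficient algorithms. Section~\ref{sec:examples} works out examples. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\B$ for the closed Euclidean unit ball of $\R^d$, and $K^\rho$ for the open complex $\rho$-neighborhood of a real set $K$. A function is \emph{analytic on $\B$} if it extends holomorphically to some $\B^\rho$. The pairing $\ip{\cdot}{\cdot}$ is bilinear. The number of independent observations is $n$, and $Z_n=O_P(a_n)$ means that $Z_n/a_n$ is bounded in probability.

A bounded random vector $X$ has an entire moment generating function $M(w)=\E e^{\ip wX}$ and a support function $h(w)=\operatorname{ess\,sup}\ip wX$. When independent vectors are added, the functions $M$ multiply and the functions $h$ add. For real $w$ and $\re z\ge0$,
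\begin{equation}\label{eq:upper}
|M(zw)|\le e^{h(w)\re z}.
\end{equation}
The tensor $\nabla^t\log M(0)$ is the $t$-th cumulant of $X$. At a real point $w$, the same derivative is the cumulant of the law tilted by $e^{\ip wx}$.

Let $\mathcal E_t(f)$ be the error of the best uniform approximation of $f$ on $\B$ by polynomials of degree at most $t$.

\begin{fact}[Bernstein--Walsh--Siciak \cite{Siciak}]
A continuous function $f$ on $\B$ is analytic on $\B$ if and only if $\limsup_t\mathcal E_t(f)^{1/t}<1$.
\end{fact}

\section{Rich Component Analysis at the clean-sample rate}\label{sec:rca}

We begin with two views, where the main idea is easiest to see, and then treat arbitrary patterns of sharing. The component of interest is always $S_1$. A \emph{bounded model} is a choice of independent components with $S_1\in\B$ and all other components bounded and centered. The first condition fixes a scale. Centering removes the unavoidable ambiguity in the means. The bounds on the other components need not be known.

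\subsection{Contrastive learning}

Let $U=S_1+S_2$ and $V=AS_2+S_3$ in $\R^d$, with $A$ invertible.

\begin{theorem}\label{thm:two}
For a continuous $f:\B\to\R$, the following are equivalent.
\begin{enumerate}
\item $f$ is analytic on $\B$.
\item Some estimator of $\E f(S_1)$ has error $O_P(n^{-1/2})$ in every bounded model.
\item Some estimator of $\E f(S_1)$ has error $O_P(n^{-\alpha})$ in every bounded model, where $\alpha>0$ may depend on the model.
\end{enumerate}
This holds when $A$ is known. It also holds when $A$ is unknown and $S_2$ is required to have nonsingular covariance.
\end{theorem}

To see the idea, take $d=1$ and $A=1$. Kotlarski's identity \cite{Kotlarski} says that the generating function $M_1$ of $S_1$ satisfies
\[
M_1'(z)/M_1(z)=\E[(U-V)e^{zU}]\big/\E[e^{zU}].
\]
Cumulant extraction expands this ratio at the origin. The expansion of its sampling error is limited by the nearest complex zero of the denominator, which produces the factorial. Fourier methods integrate along the imaginary axis, where the denominator may vanish. We integrate along a slightly slanted ray instead. There is always one on which (\ref{eq:upper}) is almost an equality.

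\begin{lemma}\label{lem:rays}
Let $\|X\|\le R$, let $J\subset(0,\pi/2)$ be an interval, and suppose $\iota=\int_J\cos\theta\,d\theta>0$.
\begin{enumerate}
\item For each real unit vector $w$ there is $\theta\in J$ such that $|M(zw)|\ge e^{h(w)\re z-100R|z|/\iota}$ on the whole ray $\arg z=\theta$.
\item For each $\epsilon>0$ there is $c>0$ such that, for every real unit vector $w$,
\begin{equation}\label{eq:good}
|M(zw)|\ge c\,e^{h(w)\re z-\epsilon|z|}
\end{equation}
on the positive real axis and on some whole ray with angle in $J$.
\end{enumerate}
\end{lemma}

Along such rays, sampling error is amplified only by $e^{O(\epsilon|z|)}$. An analytic function is a superposition of the corresponding exponentials, with weights that decay exponentially, so it absorbs this amplification.

\subsection{General model}

As in \cite{GZ}, there are $k\ge2$ views and $p$ components in $\R^d$. Component $j$ enters the views in a known set $Q_j\subseteq[k]$, and these sets are distinct and nonempty. Thus
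\[
U_i=\sum_{j=1}^pA^{(i,j)}S_j,
\]
where $A^{(i,j)}$ is invertible for $i\in Q_j$ and zero otherwise. We normalize $A^{(\min Q_j,j)}=I$. Stacking the views gives $X=\sum_jB_jS_j\in\R^{kd}$, where $B_j$ has blocks $A^{(i,j)}$. We call $S_1$ \emph{hidden} if the range of $B_1$ lies in the sum of the ranges of $B_2,\dots,B_p$. This means that no linear function of the views isolates a nonzero linear function of $S_1$.

\begin{definition}[Admissible functions]
The \emph{ambiguity space} is
\[
\N=\Big\{\Sigma_1:\ \textstyle\sum_jB_j\Sigma_jB_j^\top=0\text{ for some symmetric }\Sigma_1,\dots,\Sigma_p\Big\}.
\]
A function $f:\B\to\R$ is \emph{admissible} if it is analytic on $\B$ and $\tr(\Sigma\nabla^2f)\equiv0$ for all $\Sigma\in\N$. We write $\F_\rho$ for the admissible functions that extend to $\B^\rho$ with modulus at most $1$.
\end{definition}

In the contrastive model $S_1$ is hidden. Also $\N=\{0\}$, since the off-diagonal block forces $\Sigma_2=0$ and then the first diagonal block forces $\Sigma_1=0$. So Theorem~\ref{thm:two} is a special case of the results below.

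The first task is to find the matrices. The algorithm of \cite{GZ} needs a full-rank cumulant tensor. Running it on several randomly tilted laws removes this requirement.

\begin{lemma}\label{lem:matrices}
Suppose that each $S_j$ with $|Q_j|\ge2$ has nonsingular covariance. There are estimators with $\hat B_j-B_j=O_P(n^{-1/2})$ in every such bounded model.
\end{lemma}

We then fit distributions to the components by minimum distance. Define
\[
\dist(X,\tilde X)=\sup\big|\E X^\alpha\psi(\ip wX)-\E\tilde X^\alpha\psi(\ip w{\tilde X})\big|,
\]
where the supremum is over monomials $x^\alpha$ of degree at most $k+1$, unit vectors $w$, and $1$-Lipschitz functions $\psi$ with $|\psi|\le1$. A \emph{candidate} is a bounded model whose components have finitely many atoms, with rational positions and weights. We fix an enumeration of the candidates.

\begin{algorithm}[h]
\begin{algorithmic}
\REQUIRE empirical law $\hat X$ of the views, matrices $\hat B_j$
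\STATE Give each candidate $(\tilde S_j)$ the score $\dist\big(\hat X,\sum_j\hat B_j\tilde S_j\big)+n^{-1/2}\max_j\operatorname{ess\,sup}\|\tilde S_j\|$.
\STATE Take the first candidate whose score is within $n^{-1/2}$ of the infimum.
\STATE Output the law $\hat\mu_n$ of its component $\tilde S_1$.
\end{algorithmic}
\caption{FitComponents}\label{alg:fit}
\end{algorithm}

Algorithm~\ref{alg:fit} is a statistical procedure, and we claim no running time for it. It does not use $f$, and it never looks for a good ray. The rays enter only through the following estimate, which says that the inverse problem is Lipschitz when tested on admissible functions.

\begin{lemma}\label{lem:stable}
Fix a bounded model and $\rho,R>0$. There is $C$ such that every bounded model $(\tilde S_j)$ with $\|\tilde S_j\|\le R$ for all $j$ satisfies
\[
\sup_{f\in\F_\rho}|\E f(\tilde S_1)-\E f(S_1)|\le C\dist\Big(X,\sum_jB_j\tilde S_j\Big).
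\]
\end{lemma}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg:fit} with any matrices satisfying $\hat B_j-B_j=O_P(n^{-1/2})$. In every bounded model and for every $\rho>0$,
\[
\sup_{f\in\F_\rho}\Big|\int f\,d\hat\mu_n-\E f(S_1)\Big|=O_P(n^{-1/2}).
\]
\item[(b)] Suppose $S_1$ is hidden and $f$ is continuous but not admissible. For every sequence of estimators $\hat\theta_n$, even with the matrices known, there is a bounded model with nonsingular component covariances in which
\[
\limsup_{n\to\infty}\Pr\big(|\hat\theta_n-\E f(S_1)|\ge n^{-\alpha}\big)\ge\tfrac12\qquad\text{for every }\alpha>0.
\]
\end{enumerate}
\end{theorem}

The constant in (a) depends on the model, and in general it must (Appendix~\ref{app:lower}). Section~\ref{sec:apply} gives polynomial bounds that are uniform over models. The model in (b) is a single one that does not change with $n$.

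\subsection{Related work}

The scalar two-view model is the repeated measurements model of Kotlarski \cite{Kotlarski}, for which Li and Vuong \cite{LV} constructed Fourier estimators. Bonhomme and Robin \cite{BR} treat many scalar factors using second derivatives of the log characteristic function. Their rank condition amounts to $\N=\{0\}$ for every factor. That independent factors are determined up to the exponential of a polynomial is classical \cite{KLR}. Arellano and Bonhomme \cite{AB} fit latent laws by a minimum-distance criterion and prove consistency.

Root-$n$ rates for nonlinear measurement error models were obtained by Schennach \cite{Schennach} with repeated measurements, and by Butucea and Taupin \cite{BT} with known noise. These are sufficient conditions. They require nonvanishing characteristic functions whose decay is dominated by that of the target's Fourier transform. Uniform noise, as used in the experiments of \cite{GZ}, already violates this. Evdokimov and White \cite{EW} prove identification in the presence of zeros.

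The closest estimation result is by Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL}. They allow zeros and unbounded noise, and for two views with $A=I$ they obtain an almost parametric rate for the shared component's characteristic function near the origin. Their rates for its density are logarithmic. We assume bounded components, as the sample bounds of \cite{GZ} do, and obtain the exact rate on the largest possible class of functions.

For Gaussian noise in one dimension, Chen, Gu and Kwon \cite{CGK} show that non-analytic functions have no polynomial minimax rate. Like them, we use the moment-matching method of \cite{LNS,CL}. Our lower bound must in addition build one bounded noise that hides infinitely many alternatives.

Two ideas come from analysis. Lemma~\ref{lem:rays} is a quantitative form of the Ahlfors--Heins theorem \cite{AH}, and the special role of analytic functions in convolution equations goes back to Ehrenpreis \cite{Ehrenpreis}. The summation device in Section~\ref{sec:gradient} is the one used in Barvinok's interpolation method \cite{Barvinok}. Improving noisy moments by fitting a true distribution is an idea of Wu and Yang \cite{WY}, in the setting of Gaussian mixtures.

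\section{Using the estimates in learning applications}\label{sec:apply}

Since $\hat\mu_n$ is a probability distribution, a learning algorithm can treat it as a clean data set.

\begin{corollary}\label{cor:erm}
Let $\Theta\subset\R^m$ be compact and convex. Let $\ell(\theta,x)$ and $\nabla_\theta\ell(\theta,x)$ be continuous, with every $\partial_{\theta_i}\ell(\theta,\cdot)$ in a fixed multiple of $\F_\rho$. If $\E\ell(\theta,S_1)$ is strongly convex with minimizer $\theta_*$, then in the setting of Theorem~\ref{thm:main}(a) every minimizer $\hat\theta$ of $\int\ell(\theta,x)\,d\hat\mu_n(x)$ satisfies $\hat\theta-\theta_*=O_P(n^{-1/2})$.
\end{corollary}

The rest of this section gives efficient algorithms for the contrastive model. Here $\|\cdot\|$ is an arbitrary norm on $\R^d$, with dual $\|\cdot\|_*$. We are given a matrix $D\approx A^{-1}$ that is independent of the sample, and we assume
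\begin{equation}\label{eq:assume}
\|S_1\|\le1,\quad\|S_2\|\le R,\quad\|DS_3\|\le R,\quad\|(DA-I)S_2\|\le\epsilon_A,\quad\E S_3=0,
\end{equation}
with $\epsilon_A\le1\le R$. When $A$ is known we have $\epsilon_A=0$. Otherwise the fourth-cumulant formula of \cite{GZ} supplies $D$ under its rank assumption, at a cost polynomial in $d$, $1/\epsilon_A$ and the condition numbers.

\subsection{Method-of-Moments}

If $S'$ is an independent copy of $S_1$, then $S'+U$ is unchanged when $S'$ and $S_1$ are exchanged. When $D=A^{-1}$, it follows that $S'-(U-DV)$ has conditional mean zero given $S'+U$. This form of Kotlarski's identity is linear in the law of $S'$. Algorithm~\ref{alg:lp} enforces it along one direction.

\begin{algorithm}[h]
\begin{algorithmic}
\REQUIRE samples $(U^{(i)},V^{(i)})$ for $i\le n$, direction $v$ with $\|v\|_*\le1$
\STATE Let $y_i=\ip v{U^{(i)}}$ and $y_i'=\ip v{U^{(i)}-DV^{(i)}}$.
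\STATE For a law $\nu$ on $[-1,1]\cap n^{-1}\mathbb Z$, let $\hat\Psi_\nu(\tau)=\frac1n\sum_i\int(x-y_i')\mathbf 1\{x+y_i\ge\tau\}\,d\nu(x)$.
\STATE Output a law $\hat\nu$ that minimizes $|\hat\Psi_\nu(-3R)|+\int_{-3R}^{3R}|\hat\Psi_\nu(\tau)|\,d\tau$ to within $1/n$.
\end{algorithmic}
\caption{FitProjection}\label{alg:lp}
\end{algorithm}

The function $\hat\Psi_\nu$ has $O(n^2)$ steps, so the minimization is a linear program of polynomial size.

\begin{theorem}\label{thm:moments}
Under (\ref{eq:assume}), with probability at least $1-\delta$, for all $t\ge1$ simultaneously,
\[
\Big|\int x^t\,d\hat\nu-\E\ip v{S_1}^t\Big|\le(CR)^{t+2}\Big(\sqrt{\log(2/\delta)/n}+\epsilon_A\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\subsection{Approximating losses and gradients}\label{sec:gradient}

\begin{definition}[$(L,\rho)$-network]
Let $0<\rho\le1$. The input units compute $\ip{v_i}x$ with $\|v_i\|_*\le1$. They are followed by $L$ layers, the last of which has one unit. Each unit computes $\sigma(\sum_ja_jy_j)$ from the outputs $y_j$ of the previous layer, where $\sum_j|a_j|\le1$. The activation $\sigma$ may vary between units. It maps $[-1,1]$ into itself and extends holomorphically to $[-1,1]^\rho$ with modulus at most $2$.
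\end{definition}

After rescaling, this covers tanh, sigmoid and softplus networks of any width, with bounded biases and bounded $\ell_1$ norms of incoming weights. It also covers their logistic and squared losses. We count arithmetic operations, and assume that a Taylor coefficient of an activation can be computed in time polynomial in its order.

\begin{theorem}\label{thm:net}
There is $c=c(L,\rho,R)$ with the following property. Let $\epsilon\le1/2$, assume (\ref{eq:assume}) with $\epsilon_A\le\epsilon^c$, and let $f$ be an $(L,\rho)$-network with $s$ parameters. Then $\E f(S_1)$ can be computed to within $\epsilon$, with probability $1-\delta$, using $O(\epsilon^{-c}\log(2/\delta))$ samples and time $O(\epsilon^{-c}\log(2/\delta)(d^2+s))$.
\end{theorem}

The algorithm approximates $f$ by a polynomial of degree $O(\log(1/\epsilon))$, samples its monomials, and estimates each of them by Theorem~\ref{thm:moments}. No moment tensor is ever formed.

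Gradients follow by differencing. Suppose $f_\tau$ is an $(L,\rho)$-network for $0\le\tau\le\epsilon$, with $|\partial_\tau^2f_\tau|\le H$ on the unit ball. Two calls at accuracy $\epsilon^2$ give $\partial_\tau\E f_\tau(S_1)$ at $\tau=0$ to within $(2+H/2)\epsilon$. With fresh samples at each step, this supplies the approximate gradients required in \cite[Section 4.2]{GZ}, to any accuracy and at polynomial cost.

\section{Examples}\label{sec:examples}

\paragraph{Contrastive logistic regression.} Append the clean label to $S_1$ and a zero to $S_2$ and $S_3$. The mixing matrix becomes $A\oplus1$, where $A$ is estimated from the features. The loss $\log(1+e^{\ip\theta x})-y\ip\theta x$ meets the conditions of Corollary~\ref{cor:erm} on any compact convex $\Theta$, provided the features have nonsingular second moment. So the approximation bias of \cite{GZ} can be removed with no loss in rate. The hinge loss, on the other hand, is not analytic on a ball whose interior meets its kink, and Theorem~\ref{thm:two} rules out a polynomial rate for its expectation.

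\paragraph{The factorial in cumulant extraction.} Let $d=1$, $A=1$ and $S_1=0$, and let $S_2,S_3$ be uniform signs. The formula of \cite{GZ}, applied to the empirical law, estimates the $t$-th cumulant of $S_1$ by minus the $(t-1)$-th derivative at $0$ of
\[
\hat\E[S_3e^{zS_2}]\big/\hat\E[e^{zS_2}]=\hat\E[S_3]+\hat\E[S_2S_3]\tanh z+O_P(1/n).
\]
For even $t$, its asymptotic standard deviation is $|\tanh^{(t-1)}(0)|/\sqrt n\ge2(t-1)!\,(2/\pi)^t/\sqrt n$. The resulting moment estimate has the same error to first order. So the factorial belongs to the estimator and is not an artifact of its analysis.

\paragraph{Three views.} Let all seven subsets of three views carry a component, with $d\ge2$. Let $S_1$ enter every view through $I$. For $i<i'$, let the component of $\{i,i'\}$ enter view $i$ through $I$ and view $i'$ through $A_{ii'}$. The private components absorb the diagonal blocks, so
\[
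\N=\{\Sigma=\Sigma^\top:\ A_{ii'}\Sigma=\Sigma A_{ii'}^\top\text{ for all }i<i'\}.
\]
If all $A_{ii'}=I$, only affine functions are admissible. Now let $A_{12}=\mathrm{diag}(1,\dots,d)$ and $A_{13}=I+\mathbf 1\mathbf 1^\top$, which forces $\Sigma$ to be a multiple of $I$. If $A_{23}$ is symmetric, the admissible functions are exactly those harmonic near $\B$. If it is not, every analytic function is admissible. The set system is the same in the three cases, and the guarantees of \cite{GZ} for it begin only at cumulants of order three.

\appendix

\section{More on analytic functions}

This section proves four tools. The first is a maximal inequality along rays.

\begin{lemma}\label{lem:max}
Let $g$ be holomorphic in $\re z>0$, with $|g|\le1$ and $g(T)\ne0$ for some $T>0$. Put $m_T(\theta)=\sup_{r\ge T}r^{-1}\log(1/|g(re^{i\theta})|)$. Then
\[
\int_{-\pi/2}^{\pi/2}m_T(\theta)\cos\theta\,d\theta\le\frac{50}T\log\frac1{|g(T)|}.
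\]
\end{lemma}

\begin{proof}
Dividing out the Blaschke product gives $-\log|g|=H+\sum_aG(\cdot,a)$. Here $H\ge0$ is harmonic, $a$ runs over the zeros, and
\[
G(z,a)=\log\Big|\frac{z+\bar a}{z-a}\Big|=\frac12\log\Big(1+\frac{4\re z\re a}{|z-a|^2}\Big).
\]
It suffices to prove the inequality for each summand. Let $z=re^{i\theta}$ with $r\ge T$. Harnack's inequality gives
\[
H(z)\le H(T)\frac{|z+T|^2}{T\re z}\le\frac{4rH(T)}{T\cos\theta},
\]
so the constant for $H$ is at most $4\pi$.

For $a=se^{i\phi}$ we have $G(T,a)=-\frac12\log(1-4T\re a/|T+a|^2)\ge2T\re a/(T+s)^2$. If $r\notin[s/2,2s]$, then $|z-a|\ge(r+s)/3$, and so
\[
G(z,a)/r\le18\re a/(r+s)^2\le9G(T,a)/T.
\]
These radii contribute at most $18G(T,a)/T$ to the integral.

Radii in $[s/2,2s]$ occur only if $T\le2s$. Since $|z-a|^2\ge rs|e^{i\theta}-e^{i\phi}|^2$, they satisfy $G(z,a)/r\le(2/s)G(e^{i\theta},e^{i\phi})$. The Fourier series
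\[
G(e^{i\theta},e^{i\phi})=2\sum_{l\ge1}l^{-1}\sin(l(\theta+\pi/2))\sin(l(\phi+\pi/2))
\]
shows that $\int G(e^{i\theta},e^{i\phi})\cos\theta\,d\theta=\pi\cos\phi$. So these radii contribute at most $2\pi\re a/s^2\le9\pi G(T,a)/T$. Finally, $18+9\pi<50$.
\end{proof}

The next lemma passes from exponentials to analytic functions. For $0<\eta\le1/4$, let $J_\eta=\{\theta\in(0,\pi/2):\eta\le\cos\theta\le2\eta\}$.

\begin{lemma}\label{lem:cauchy}
Let $u$ be a real Schwartz distribution supported in $[-1,1]$, and let $\beta>0$. Suppose that for each sign, $|u(e^{\pm zx})|\le\Delta e^{\re z+\beta|z|}$ on some ray with angle in $J_\eta$. Let $\Gamma$ be the rectangle $|\re\zeta|\le1+2\beta/\eta$, $|\im\zeta|\le3(\eta+\beta)$. Then every $g$ holomorphic near $\Gamma$ satisfies
\[
|u(g)|\le\frac{\mathrm{perimeter}(\Gamma)}{2\pi\beta}\,\Delta\,\max_\Gamma|g|.
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the angle for the plus sign, so $\cos\theta\in[\eta,2\eta]$ and $\sin\theta\ge2/3$. If $\zeta\in\partial\Gamma$ has $\re\zeta\ge0\ge\im\zeta$, then
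\[
\re(e^{i\theta}\zeta)=\re\zeta\cos\theta+|\im\zeta|\sin\theta\ge\cos\theta+2\beta.
\]
Hence $(\zeta-x)^{-1}=\int_{\arg z=\theta}e^{-z\zeta}e^{zx}\,dz$, with all $x$-derivatives converging uniformly near $[-1,1]$. This gives $|u((\zeta-x)^{-1})|\le\Delta/\beta$. Conjugation and the hypothesis for the minus sign give the same bound on the rest of $\partial\Gamma$. Now apply Cauchy's formula to $g$.
\end{proof}

\begin{lemma}\label{lem:sum}
For $\rho\in(0,1]$ there are $C,c>0$, and for each integer $T\ge0$ explicit weights $\gamma_0=1$ and $\gamma_1,\dots,\gamma_T\in[0,1]$, with the following property. If $\psi$ is holomorphic on $[0,1]^\rho$ with $|\psi|\le1$ and Taylor coefficients $\psi_t$ at $0$, then $|\psi(1)-\sum_{t\le T}\gamma_t\psi_t|\le Ce^{-cT}$.
\end{lemma}

\begin{proof}
Let $a=\rho/3$, $q=1-e^{-1/a}$ and $\varphi(z)=-a\log(1-qz)$. Then $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi$ has nonnegative Taylor coefficients. On the disc of radius $(1-e^{-1-1/a})/q>1$ we have $-a\le\re\varphi\le1+a$ and $|\im\varphi|\le\pi a/2$. So $\psi\circ\varphi$ is holomorphic and bounded by $1$ there. Its Taylor polynomial of degree $T$, evaluated at $1$, is therefore within $Ce^{-cT}$ of $\psi(1)$. This value equals $\sum_{t\le T}\gamma_t\psi_t$, where $\gamma_t$ is the sum of the coefficients of $\varphi^t$ up to degree $T$.
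\end{proof}

\begin{lemma}\label{lem:ridge}
For each $\rho>0$ and $d$ there are $\rho',C>0$ such that every $f$ holomorphic on $\B^\rho$ with $|f|\le1$ can be written near $\B$ as $f(x)=\int g_v(\ip vx)\,dv$. Here $dv$ is the uniform law on the unit sphere, and each $g_v$ is holomorphic on $[-1,1]^{\rho'}$ with $|g_v|\le C$.
\end{lemma}

\begin{proof}
For $d=1$ take $g_v(y)=f(vy)$. For $d\ge2$ we use Petrushev's expansion \cite{Petrushev}, in the form of \cite[Theorem 3.2]{Xu}. Let $C_m$ be the Gegenbauer polynomial of degree $m$ and index $d/2$, and let $a_m(v)$ be the average of $f(y)C_m(\ip vy)$ over $y\in\B$. Then $C_m(\ip v\cdot)$ is orthogonal on $\B$ to all polynomials of lower degree, and in $L^2(\B)$
\[
f(x)=\sum_{m\ge0}(1+2m/d)\int a_m(v)C_m(\ip vx)\,dv.
\]
On $[-1,1]$ we have $|C_m|\le\binom{m+d-1}m$. Lemma~\ref{lem:sum}, applied to $\lambda\mapsto f(\lambda x)$, gives $\mathcal E_m(f)\le Ce^{-cm}$. So $a_m(v)$ decays exponentially, uniformly in $v$ and $f$. By Bernstein's bound for polynomials on ellipses, $g_v=\sum_m(1+2m/d)a_m(v)C_m$ converges and is uniformly bounded on a fixed neighborhood of $[-1,1]$. The identity holds on $\B$, and hence near $\B$ by analytic continuation.
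\end{proof}

\section{Details for Section~\ref{sec:rca}}

\subsection{Good rays and the mixing matrices}

\begin{proof}[Proof of Lemma~\ref{lem:rays}]
Let $g(z)=e^{-zh(w)}M(zw)$. By (\ref{eq:upper}), $|g|\le1$ in the right half-plane. Put
\[
\omega_w(T)=T^{-1}\log(1/g(T))=h(w)-\log\big(\E e^{T\ip wX}\big)^{1/T}.
\]
This is at most $2R$, is continuous in $w$, and decreases to $0$ as $T\to\infty$. By Dini's theorem the convergence is uniform over unit vectors $w$.

Let $m_0(\theta)=\sup_{T>0}m_T(\theta)$. Lemma~\ref{lem:max} and monotone convergence give $\int_Jm_0\cos\theta\,d\theta\le100R$, which proves the first part.

For the second part, choose $T$ with $\omega_w(T)\le\epsilon\iota/100$ for all unit $w$. Then
\[
\int_J\Big(\frac{m_0(\theta)}{200R}+\frac{m_T(\theta)}{\epsilon\iota}\Big)\cos\theta\,d\theta\le1.
\]
So some $\theta\in J$ has $m_0(\theta)\le200R/\iota$ and $m_T(\theta)\le\epsilon$. On that ray (\ref{eq:good}) holds with $c=e^{-200RT/\iota}$. It holds on the real axis as well, since $\omega_w(r)\le2R$ for all $r$ and $\omega_w(r)\le\epsilon$ for $r\ge T$.
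\end{proof}

From now on $M,h$ belong to $X$, and $M_j,h_j$ belong to $S_j$. For $w\in\R^{kd}$ write $w_j=B_j^\top w$. Then $M(w)=\prod_jM_j(w_j)$ and $h(w)=\sum_jh_j(w_j)$. At every complex point where $M\ne0$,
\begin{equation}\label{eq:tensor}
\nabla^{k+1}\log M(w)=\sum_jB_j^{\otimes(k+1)}H_j(w),\qquad H_j(w)=(\nabla^{k+1}\log M_j)(B_j^\top w).
\end{equation}
The following observation is the extraction step of \cite{GZ}.

\begin{lemma}\label{lem:extract}
The linear map $(H_j)\mapsto\sum_jB_j^{\otimes(k+1)}H_j$ on tuples of complex tensors is injective.
\end{lemma}

\begin{proof}
Take $Q_j$ maximal among the sets with $H_j\ne0$. Consider a block whose $k+1$ view indices list all elements of $Q_j$, with repetitions. Only supersets of $Q_j$ can contribute to it, so it is an invertible image of $H_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrices}]
Draw independent standard Gaussian vectors $w^1,\dots,w^d\in\R^{kd}$. Unfold each $H_j(w^m)$ into a $d^k\times d$ matrix and stack these over $m$. We claim that the stack almost surely has rank $d$ when $|Q_j|\ge2$.

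For $b\ne0$, the real analytic function $w\mapsto H_j(w)(b,\dots,b)$ is not identically zero. Otherwise, as $B_j^\top$ is onto, $s\mapsto\log M_j(sb)$ would be a polynomial. It grows at most linearly, so it would be linear and $\ip b{S_j}$ would be constant. Thus a fresh Gaussian vector almost surely removes any given nonzero $b$ from the common kernel. Each draw lowers the dimension of a nonzero kernel, which proves the claim.

Now process the sets with $|Q_j|\ge2$ in order of decreasing size. List the elements of $Q_j$, with repetitions, as $i_1,\dots,i_k$. For $i\in Q_j$, take the block $(i_1,\dots,i_k,i)$ of (\ref{eq:tensor}) at each $w^m$. Subtract the terms of strict supersets of $Q_j$, which are already known. After unfolding and stacking, what remains is $W_i=W(A^{(i,j)})^\top$, where $W$ stacks the matrices
\[
(A^{(i_1,j)}\otimes\dots\otimes A^{(i_k,j)})\,\mathrm{unfold}(H_j(w^m)).
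\]
By the claim $W$ has full column rank, and by normalization $W=W_{\min Q_j}$. So $A^{(i,j)}=(W^\dagger W_i)^\top$, and inverting these matrices gives the tensors $H_j(w^m)$.

Given the $w^m$, these formulas are smooth near the truth as functions of finitely many expectations $\E X^\alpha e^{\ip{w^m}X}$. Substituting sample averages gives error $O_P(n^{-1/2})$, conditionally on the $w^m$ and therefore unconditionally.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Tildes refer to the second model, and $\Delta=\dist(X,\tilde X)$. Allowing complex $\psi$ does not change $\dist$, as one sees by rotating and taking real parts.

Let $\rho'$ be given by Lemma~\ref{lem:ridge}, and set
\[
\eta=\min(1/4,\rho'/5),\qquad a=2p+k+4,\qquad\epsilon=\eta^2/(10kb).
\]
Here $b\ge a$ is a constant depending only on $k$ and $p$, fixed in Step 4. Constants in $O(\cdot)$ may depend on the first model, $\rho$ and $R$. They never depend on the second model or on $f$, $w$, $z$.

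\emph{Step 1: reduction to small $\Delta$.} Since components $2,\dots,p$ are centered and $B_1$ is injective, $\E\tilde S_j-\E S_j=O(\Delta)$ for all $j$. Suppose $\Delta=0$, so that $\tilde M=M$. By (\ref{eq:tensor}) and Lemma~\ref{lem:extract}, each $\log(\tilde M_j/M_j)$ is a polynomial on $\R^d$. It grows at most linearly, and its value and gradient vanish at $0$, so it is zero. Thus the component laws agree.

By weak compactness of the laws on a ball, it follows that $\tilde S_j\to S_j$ weakly along any sequence of models with $\Delta\to0$. The lemma is trivial when $\Delta$ is bounded below. We may therefore assume that $\Delta>0$ is as small as we wish.

\emph{Step 2: matching the supports.} Fix a unit vector $w$. By Step 1 there is $c_1>0$ such that, for small $\Delta$ and all $l$,
\[
\Pr\big(\ip{w_l}{\tilde S_l}>h_l(w_l)-\epsilon/(2p)\big)\ge c_1.
\]
Independence and the test function $\psi(y)=\min\{(y-h(w))_+,1\}$ give
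\[
c_1^{p-1}\Pr\big(\ip{w_j}{\tilde S_j}>h_j(w_j)+\epsilon\big)\le\Pr\big(\ip w{\tilde X}>h(w)+\epsilon/2\big)\le2\Delta/\epsilon.
\]
Apply this to every $w$ in a fixed, sufficiently fine, finite net of the sphere, and condition each $\tilde S_j$ on avoiding the events on the left. This moves each law by $O(\Delta)$ in total variation, and so changes $\E f(\tilde S_1)$ by $O(\Delta)$.

We keep the number $\Delta$, and from now on use tildes for the conditioned components. We still have $\dist(X,\tilde X)=O(\Delta)$ and $\E\tilde S_j-\E S_j=O(\Delta)$. Since the support functions are uniformly Lipschitz, we now also have
\begin{equation}\label{eq:support}
\tilde h_j(w_j)\le h_j(w_j)+2\epsilon\qquad\text{for all $j$ and all unit $w$.}
\end{equation}

\emph{Step 3: comparison along good rays.} Apply the second part of Lemma~\ref{lem:rays} with $J=J_\eta$. Let $w$ be a unit vector, let $z$ lie on the positive axis or on the ray given by that lemma, and put $r=|z|$. All functions of $X$ below are evaluated at $zw$.

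For $|\alpha|\le k+1$, (\ref{eq:good}) gives $\partial^\alpha M/M=O(e^{\epsilon r})$. By (\ref{eq:support}), both $\ip wX$ and $\ip w{\tilde X}$ are at most $h(w)+2p\epsilon$. Testing with a multiple of $y\mapsto\exp(z\min\{y,h(w)+2p\epsilon\})$ therefore gives
\[
\partial^\alpha(\tilde M-M)/M=O\big(\Delta(1+r)e^{(2p+1)\epsilon r}\big)=O\big(\Delta e^{(2p+2)\epsilon r}\big).
\]
Define $N$ by $\Delta e^{a\epsilon N}=1$, so that $N\to\infty$ as $\Delta\to0$. For $r\le N$ the last bound is $O(e^{-\epsilon N})$. Hence $|\tilde M/M-1|\le1/2$ and
\[
\partial^\alpha\tilde M/\tilde M-\partial^\alpha M/M=O\big(\Delta e^{(2p+3)\epsilon r}\big).
\]
Each entry of $\nabla^{k+1}\log M$ is a fixed polynomial of degree at most $k+1$ in the ratios $\partial^\alpha M/M$. So $\nabla^{k+1}\log(\tilde M/M)=O(\Delta e^{(a-1)\epsilon r})$. By Lemma~\ref{lem:extract}, the same bound holds for each $\nabla^{k+1}\log(\tilde M_j/M_j)$ at $zw_j$.

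Let $T_j$ be the Taylor polynomial of degree $k$ of $\log(\tilde M_j/M_j)$ at $0$. It has no constant term, and its linear coefficients are $O(\Delta)$. The coefficients of $\sum_jT_j(B_j^\top w)$ are multiples of differences of cumulants of $\tilde X$ and $X$, so they are $O(\Delta)$ too. Project the terms of degree at least two onto the kernel of the fixed linear map $(P_j)\mapsto\sum_jP_j\circ B_j^\top$. This gives real polynomials $P_j$, with terms of degrees $2,\dots,k$ only, such that $T_j-P_j$ has coefficients $O(\Delta)$ and
\begin{equation}\label{eq:relation}
\sum_jP_j(B_j^\top w)\equiv0.
\end{equation}
Taylor's formula along the ray, with powers of $r$ absorbed into $e^{\epsilon r}$, now yields
\begin{equation}\label{eq:compare}
\log\frac{\tilde M_j(zw_j)}{M_j(zw_j)}=P_j(zw_j)+O(\Delta e^{a\epsilon r}),\qquad r\le N,
\end{equation}
for the continuous branch of the logarithm. The error term is $O(1)$.

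\emph{Step 4: the polynomial is small at scale $N$.} By (\ref{eq:good}), and by (\ref{eq:upper}) applied to the other factors, $M_j(rw_j)\ge ce^{(h_j(w_j)-\epsilon)r}$. Together with (\ref{eq:support}) and (\ref{eq:compare}), this gives for $0\le r\le N$ and small $\Delta$
\[
P_j(rw_j)\le3\epsilon N+O(1)\le4\epsilon N.
\]
These numbers sum to zero over $j$ by (\ref{eq:relation}), so $|P_1(rw_1)|\le4p\epsilon N$.

Given a unit vector $v\in\R^d$, let $w$ equal $v$ in view $\min Q_1$ and $0$ elsewhere. Then $w$ is a unit vector and $w_1=v$. All norms on polynomials of degree at most $k$ are equivalent. So there is $b\ge a$, depending only on $k$ and $p$, such that
\begin{equation}\label{eq:poly}
P_1(zv)=\epsilon N\sum_{l=2}^kc_l(z/N)^l,\qquad\sum_l|c_l|\le b.
\end{equation}

\emph{Step 5: removing the polynomial.} Let $m=\lceil8b\epsilon N\rceil\le9b\epsilon N$ and $\exp_m(x)=\sum_{l<m}x^l/l!$. Define a real Schwartz distribution supported in $\B$ by
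\[
u(\phi)=\E\phi(\tilde S_1)-\E\big[(\exp_m(P_1(\partial))\phi)(S_1)\big].
\]
With $x=P_1(zv)$, we have $u(e^{z\ip v\cdot})=\tilde M_1(zv)-\exp_m(x)M_1(zv)$. Both generating functions have modulus at most $e^{\re z}$. Let $z$ lie on the good ray for the vector $w$ of Step 4.

If $r\le N$, then $|x|\le b\epsilon r$ by (\ref{eq:poly}), and
\[
|e^x-\exp_m(x)|\le e^{|x|}(e|x|/m)^m\le e^{b\epsilon r}e^{-m}\le\Delta e^{b\epsilon r}.
\]
With (\ref{eq:compare}), this gives $u(e^{z\ip v\cdot})=O(\Delta e^{\re z+2b\epsilon r})$. If $r>N$, then $1\le\Delta e^{b\epsilon r}$, and (\ref{eq:poly}) gives
\[
|\exp_m(x)|\le(r/N)^{km}e^{b\epsilon N}\le e^{(9k+1)b\epsilon r}.
\]
Since $(9k+2)b\epsilon\le\eta^2$, in both cases
\[
u(e^{z\ip v\cdot})=O\big(\Delta e^{\re z+\eta^2r}\big).
\]
The same holds for $-v$ on its own ray. Apply Lemma~\ref{lem:cauchy} with $\beta=\eta^2$ to $g\mapsto u(g(\ip v\cdot))$. Its rectangle lies in $[-1,1]^{\rho'}$. Averaging over $v$ by Lemma~\ref{lem:ridge}, we get $u(f)=O(\Delta)$ for all $f\in\F_\rho$.

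\emph{Step 6: using admissibility.} It remains to show that $P_1(\partial)f=0$, because then $u(f)=\E f(\tilde S_1)-\E f(S_1)$. The homogeneous parts $P_j^{(l)}$ of each degree $l\ge2$ satisfy (\ref{eq:relation}) separately. Differentiating that identity in $l-2$ directions gives a relation $\sum_jB_j\Sigma_jB_j^\top=0$. Since $B_1^\top$ is onto, every derivative of $P_1^{(l)}$ of order $l-2$ is a quadratic form $\xi^\top\Sigma\xi$ with $\Sigma\in\N$. By Euler's identity, $P_1^{(l)}$ is a sum of polynomial multiples of these forms. Each form, as a differential operator, annihilates $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
On an interval $[-R',R']$ containing all unit projections of $X$, write
\[
\psi(y)=\psi(-R')+\int_{-R'}^{R'}\psi'(\tau)\mathbf 1\{y\ge\tau\}\,d\tau.
\]
This bounds $\dist(\hat X,X)$ by a constant times the largest empirical error of a function $x^\alpha\mathbf 1\{x\in H\}$, with $H$ a halfspace. On the support of $X$ these functions form finitely many bounded VC-subgraph classes. Hence $\dist(\hat X,X)=O_P(n^{-1/2})$ \cite[Sections 2.6 and 2.14]{VW}.

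The true components are weak limits of candidates with uniformly bounded radii. The test functions in $\dist$ are uniformly Lipschitz on bounded sets. So the infimum of the scores is $O_P(n^{-1/2})$, and so is the score of the selected candidate. In particular, its radius is $O_P(1)$.

On the event that this radius is at most $R$, replacing $\hat B_j$ by $B_j$ changes the distance by $O_P(n^{-1/2})$. Thus $\dist(X,\sum_jB_j\tilde S_j)=O_P(n^{-1/2})$ on that event, and Lemma~\ref{lem:stable} applies. For large $R$, the event has probability as close to one as we wish.
\end{proof}

\subsection{The lower bound}\label{app:lower}

\begin{lemma}\label{lem:signs}
Consider models indexed measurably by sign sequences $\sigma$. Suppose that, for all large $m$, flipping $\sigma_m$ always changes $\E f(S_1)$ by at least $2\gamma_m$ and changes the law of $X$ by at most $\delta_m$ in total variation. If $\delta_m\to0$ and $\gamma_m=\delta_m^{o(1)}$, then for every sequence of estimators the conclusion of Theorem~\ref{thm:main}(b) holds in one of these models.
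\end{lemma}

\begin{proof}
Let $n_m=\lceil\delta_m^{-1/2}\rceil$, and let $\pi_m(\sigma)$ be the probability of an error of at least $\gamma_m$ with $n_m$ samples. If $\sigma$ and $\sigma'$ differ only at $m$, then $\pi_m(\sigma)+\pi_m(\sigma')\ge1-n_m\delta_m\to1$. Average over uniform signs and apply the reverse Fatou lemma. Some $\sigma$ has $\limsup_m\pi_m(\sigma)\ge1/2$, and $\gamma_m=n_m^{-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Case 1: $f$ is not analytic.} Since $S_1$ is hidden, $B_1=\sum_{j\ge2}B_jK_j$ for some matrices $K_j$. So $X$ is a linear function of $KS_1+Z$, where $K$ stacks the $K_j$ and $Z=(S_2,\dots,S_p)\in\R^q$, with $q=(p-1)d$. Choose $c_0>0$ with $|\ip\xi{Kx}|\le c_0\|\xi\|_\infty$ for $x\in\B$, and put $a=e^3c_0$.

By Hahn--Banach duality, for each $t$ there are laws $\nu_t^\pm$ on $\B$ with equal moments up to degree $t$ and $\int f\,d(\nu_t^+-\nu_t^-)=2\mathcal E_t(f)$. For $1\le\ell\le t$, let $Z_{t,\ell}$ have independent coordinates, each a sum of $\ell$ independent uniform variables on $[-a/t,a/t]$. We claim that the two laws of $KS_1+Z_{t,\ell}$, for $S_1\sim\nu_t^\pm$, are at total variation distance
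\begin{equation}\label{eq:tv}
O(t^{q/2}e^{-\ell}).
\end{equation}

If $\|\xi\|_\infty\le et/a$, Taylor's formula bounds the difference of the characteristic functions of $KS_1$ by $2(c_0\|\xi\|_\infty)^t/t!\le2e^{-t}$. Otherwise some $i$ has $|\mathrm{sinc}(a\xi_i/t)|\le1/e$. After adding the noise, the difference is therefore at most $2e^{1-\ell}\prod_i|\mathrm{sinc}(a\xi_i/t)|$ for every $\xi$. Both densities live on a fixed bounded set, so Plancherel's theorem and Cauchy--Schwarz give (\ref{eq:tv}).

By the Fact in Section~\ref{sec:prelim}, $\mathcal E_t(f)=e^{-o(t)}$ along a subsequence. For each $m\ge2$, choose $t_m$ in this subsequence and put $\ell_m=\lfloor2^{-m}t_m\rfloor$. Take $t_m$ so large that $\ell_m\ge m$, the bound (\ref{eq:tv}) is at most $e^{-\ell_m/2}$, and $2^{-m}\mathcal E_{t_m}(f)\ge e^{-\ell_m/m}$. With independent summands, set
\[
Z=\sum_{m\ge2}Z_{t_m,\ell_m},\qquad S_1\sim\tfrac12\mathrm{Unif}(\B)+\sum_{m\ge2}2^{-m}\nu_{t_m}^{\sigma_m}.
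\]
The coordinates of $Z$ are independent, centered and bounded by $a$. So these are bounded models with nonsingular covariances. Lemma~\ref{lem:signs} applies with $\gamma_m=e^{-\ell_m/m}$ and $\delta_m=e^{-\ell_m/2}$.

\emph{Case 2: $f$ is analytic but not admissible.} There are symmetric matrices with $\sum_jB_j\Sigma_jB_j^\top=0$ and $\tr(\Sigma_1\nabla^2f)\not\equiv0$. After multiplying them by a nonzero scalar, we may assume that $\|\Sigma_j\|\le1/2$, and that $\tr(\Sigma_1\nabla^2f)\ge c>0$ on a ball inside $\B$ with center $x_0$.

Let $\tau_m=\tau_04^{-m}$. Let $G_{m,j}$ be independent standard Gaussian vectors conditioned on $\|G_{m,j}\|\le\tau_m^{-1/2}$, and set
\[
S_j=x_0\mathbf 1\{j=1\}+\sum_{m\ge1}\tau_m(I+\sigma_m\Sigma_j)^{1/2}G_{m,j}.
\]
Each series has norm at most $2\sqrt{\tau_0}$. For small $\tau_0$ these are bounded models with nonsingular covariances, and $S_1$ stays in the chosen ball.

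Without the conditioning, the $m$-th terms would add to $X$ a centered Gaussian of covariance $\tau_m^2\sum_jB_jB_j^\top$, for either sign. So we can take $\delta_m=O(e^{-1/(4\tau_m)})$. The vector $G_{m,1}$ is centered, with covariance $(1+o(1))I$. By a second-order Taylor expansion in the $m$-th term, flipping $\sigma_m$ changes $\E f(S_1)$ by at least $(1+o(1))c\tau_m^2-O(\tau_m^3)$. Lemma~\ref{lem:signs} applies with $\gamma_m=c\tau_m^2/4$.
\end{proof}

The same construction shows why the constant in Theorem~\ref{thm:main}(a) depends on the model. With $\ell=t$, (\ref{eq:tv}) gives two models of fixed radius that $n=\lceil e^{3t/4}\rceil$ samples cannot tell apart. If $f$ is analytic but $\mathcal E_t(f)\ge e^{-t/4}$ for infinitely many $t$, the worst-case error is thus at least $n^{-1/3}$ for infinitely many $n$.

\section{Details for Section~\ref{sec:apply}}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
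Let $F$ and $\hat F$ be the true and fitted risks, and let $\mu$ be the strong convexity constant. Then
\[
\tfrac\mu2\|\hat\theta-\theta_*\|^2\le F(\hat\theta)-F(\theta_*)\le(F-\hat F)(\hat\theta)-(F-\hat F)(\theta_*)\le\|\hat\theta-\theta_*\|\sup_\Theta\|\nabla F-\nabla\hat F\|.
\]
The supremum is $O_P(n^{-1/2})$ by Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
All constants in this proof are absolute. Put $s=\ip v{S_1}$, $y=\ip vU$ and $y'=\ip v{U-DV}$, so that $|y|\le2R$ and $|y'|\le3R$. Let $\psi$ range over the $1$-Lipschitz functions on $[-3R,3R]$ with $|\psi(-3R)|\le1$. These are bounded by $7R$. Writing $\psi$ as the integral of its derivative shows that the objective of Algorithm~\ref{alg:lp} equals
\[
\sup_\psi\Big|\int\hat\E[(x-y')\psi(x+y)]\,d\nu(x)\Big|.
\]
We compare it with
\[
\Delta(\nu)=\sup_\psi\Big|\int\E[(x-s)\psi(x+y)]\,d\nu(x)\Big|.
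\]

By the VC bound for thresholds and the bounded differences inequality, with probability $1-\delta$ the empirical errors of $\mathbf 1\{y\ge\tau\}$ and $y'\mathbf 1\{y\ge\tau\}$ are $O(R\sqrt{\log(2/\delta)/n})$ for all $\tau$. Replacing $\hat\E$ by $\E$ thus costs $O(R^2\sqrt{\log(2/\delta)/n})$, uniformly in $\nu$. Next,
\[
y'=s+\ip v{(I-DA)S_2}-\ip v{DS_3},
\]
and the last term is centered and independent of $y$. So replacing $y'$ by $s$ costs at most $7R\epsilon_A$.

If $\nu$ is the law of $s$, exchanging $x$ and $s$ shows that $\Delta(\nu)=0$. Rounding this law to the grid costs $O(R/n)$. Therefore
\[
\Delta:=\Delta(\hat\nu)=O\big(R^2(\sqrt{\log(2/\delta)/n}+\epsilon_A)\big).
\]

Let $F$, $G$ and $\tilde F$ be the generating functions of $s$, $y$ and $\hat\nu$. Wherever $G\ne0$, independence gives
\[
\int\E[(x-s)e^{z(x+y)}]\,d\hat\nu(x)=F(z)G(z)\,(\tilde F/F)'(z).
\]
The left side has modulus at most $\Delta(1+|z|)e^{3R|z|}$. By the first part of Lemma~\ref{lem:rays}, $|G(z)|\ge e^{-O(R|z|)}$ on a ray with angle in $J_{1/4}$. Also $|G(z)|e^{-R|z|}\le|F(z)|\le e^{|z|}$. Integrating along the ray from $0$, where $\tilde F/F=1$, gives $|\tilde F(z)-F(z)|\le\Delta e^{C_1R|z|}$ for a constant $C_1\ge1$. The same argument applies to $\tilde F(-z)-F(-z)$.

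Now use Lemma~\ref{lem:cauchy} with $\eta=1/4$, $\beta=C_1R$ and $g(\zeta)=\zeta^t$. The rectangle has diameter $O(R)$, so the error in the $t$-th moment is at most $(C_2R)^t\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Constants here depend on $L$, $\rho$ and $R$.

\emph{Reduction to a polynomial.} Let $\|x\|\le1$, and let $\lambda\in\C$ be within $\rho_1=(\rho/4)^L$ of some $\lambda_0\in[0,1]$. Cauchy's estimate gives $|\sigma'|\le4/\rho$ on $[-1,1]^{\rho/2}$. By induction, the outputs of layer $l$ at $\lambda x$ and at $\lambda_0x$ differ by at most $(4/\rho)^l\rho_1$, and every argument of an activation stays within $\rho/4$ of $[-1,1]$. So $\lambda\mapsto f(\lambda x)$ is holomorphic on $[0,1]^{\rho_1}$ and bounded by $2$.

Let $f_t$ be the homogeneous Taylor term of $f$ of degree $t$ at $0$. By Lemma~\ref{lem:sum}, for some $T=O(\log(1/\epsilon))$,
\[
\Big|f(x)-f(0)-\sum_{t=1}^T\gamma_tf_t(x)\Big|\le\epsilon/3\qquad\text{whenever }\|x\|\le1.
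\]

\emph{Sampling its monomials.} For a unit $y=\sigma(\sum_ja_jy_j)$, write $\bar y(x)=y(x)-y(0)$. Near $x=0$,
\[
\bar y=\sum_{m\ge1}\sigma_m\Big(\sum_ja_j\bar y_j\Big)^m,\qquad|\sigma_m|\le2\rho^{-m},
\]
where the $\sigma_m$ are the Taylor coefficients of $\sigma$ at $\sum_ja_jy_j(0)$.

Grow a random tree from the output unit. Each node that is not an input draws $m\ge1$ with probability $2^{-m}$. It then draws $m$ children $j_1,\dots,j_m$ independently, with probabilities $|a_j|/\|a\|_1$. It receives the weight $2^m\sigma_m\|a\|_1^m\prod_i\mathrm{sign}(a_{j_i})$, whose modulus is at most $(4/\rho)^m$. Let $W$ be the product of all weights. If some node has $a=0$, or some level has more than $T$ nodes, stop and set $W=0$.

If the leaves are the inputs $v_1,\dots,v_t$, expanding the series layer by layer gives
\[
\E_{\mathrm{tree}}\Big[\gamma_tW\prod_{i=1}^t\ip{v_i}x\Big]=\sum_{l=1}^T\gamma_lf_l(x).
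\]
A completed tree has at most $LT$ edges, so $|W|\le W_0:=(4/\rho)^{LT}$. Draw $K=O(W_0^2/\epsilon^2)$ trees. With probability $0.9$, the average of $\gamma_tW\,\E\prod_i\ip{v_i}{S_1}$ over them is within $\epsilon/3$ of its mean.

\emph{Estimating the monomials.} With uniform independent signs $\xi_i$, polarization gives
\[
\prod_{i=1}^t\ip{v_i}x=\frac{t^t}{t!}\,\E_\xi\Big[\xi_1\cdots\xi_t\,\Big\langle\frac1t\sum_i\xi_iv_i,\,x\Big\rangle^t\Big].
\]
Each direction on the right has dual norm at most $1$, and $t^t/t!\le e^t$. So it suffices to run Algorithm~\ref{alg:lp} in at most $K2^T$ directions, with moment error $\epsilon/(3e^TW_0)$ and failure probability $0.1/(K2^T)$ in each. The directions are independent of the data. All these quantities and $(CR)^{T+2}$ are $\epsilon^{\pm O(1)}$, so by Theorem~\ref{thm:moments} it is enough to take $n$ and $1/\epsilon_A$ at least a fixed power of $1/\epsilon$.

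Adding $f(0)$ to the estimated average gives total error at most $\epsilon$ with probability $0.8$. The work consists of one pass through the network at $0$, the products $DV^{(i)}$, the trees, and $\epsilon^{-O(1)}$ linear programs of size $\epsilon^{-O(1)}$. Taking the median of $O(\log(2/\delta))$ independent runs completes the proof.
\end{proof}

\end{document}
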